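# How Much of a Causal Structure Do Low-Order Conditional Independencies Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independence (CI) tests with large conditioning sets are unreliable, so many methods of causal discovery use only tests up to some order $k$. It is known which DAGs such tests cannot tell apart, but not how well they allow the true DAG to be approximated. We settle this question asymptotically for the standard benchmark, the Erdős–Rényi DAG with $n$ nodes and growing expected degree $d=n^{o(1)}$. For every order $k$, we determine the smallest fraction of wrong edges that any method can achieve, and we give matching algorithms. Up to $d=\ln n$, marginal independencies alone reveal all but a vanishing fraction of the edges, including their directions. From $d=(1+\varepsilon)\ln n$ on, the same accuracy requires conditioning sets of size $(1-o(1))d$, even if the causal order is known. At all these densities, tests of order $o(d)$ are asymptotically no better than tests of order zero.

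## 1 Introduction

Constraint-based causal discovery infers a directed acyclic graph (DAG) from the CI statements that hold between its variables (Spirtes, Glymour, and Scheines 2000). The data needed for a test grow quickly with its *order*, the size of the conditioning set. This has motivated a line of work that uses only tests of order at most $k$, often with $k=0$ or $k=1$, in the hope of approximating the true structure.

Wienöbst and Liśkiewicz (2020) described all DAGs that agree with a given list of such statements. Their algorithm LOCI computes the smallest graph that contains all of them. In their experiments on random DAGs, this graph was close to the truth for small degrees and deteriorated quickly for larger ones. It remained open whether the information was missing from the CI statements or had merely not been extracted.

In this paper we study the following task. A DAG is drawn at random, and we are told its CI statements of order at most $k$. How many of its edges can we recover?

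The set of all consistent DAGs can be a poor guide here. Replace a DAG by the one with an edge from every source to each of its proper descendants, and no other edges. The two DAGs have the same marginal independencies. Hence, for $k=0$, no edge between two non-sources is ever logically implied. We show that nevertheless almost all edges of a typical sparse DAG can be read off these independencies.

**Previous Work.** Undirected graphs built from low-order tests were studied by Wille and Bühlmann (2006) and Castelo and Roverato (2006). De Campos and Huete (2000) used such tests together with a known causal order. The DAGs that agree with given marginal independencies were investigated by Pearl and Wermuth (1994) and Textor, Idelberger, and Liśkiewicz (2015). Wienöbst and Liśkiewicz (2020) treated every $k$, and Kocaoglu (2023) characterized the resulting equivalence relation graphically. Bleile, Lumpp, and Drton (2026) use marginal independencies within score-based search. Franquesa Monés, Zhang, and Uhler (2026) bound the number of tests when their order is unrestricted. To our knowledge, the accuracy attainable at a given order has not been determined.

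For random graphs, Sondhi and Shojaie (2019) showed that small conditioning sets suffice for linear models in which long paths have little influence. They build on the local separation property of Anandkumar et al. (2012). Their method thresholds the sizes of partial correlations, which is different information from the CI statements considered here. Reisach et al. (2026) observed that the number of nodes dependent on a given node tends to increase along the causal order of a random DAG. That reachability in such DAGs has a phase transition at degree $\ln n$ is due to Pittel and Tungol (2001).

**Our Results.** Theorem 1 gives the limit of the optimal error as an explicit function of $d/\ln n$ and $k/d$. It has three main consequences.

1. If $d\to\infty$ and $d\le(1+o(1))\ln n$, then $\binom n2$ marginal tests suffice to recover all but a vanishing fraction of the directed edges. The algorithm has no parameters and runs in time $O(n^3)$.
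2. If $d\ge(1+\varepsilon)\ln n$, a vanishing error is possible exactly when $k\ge(1-o(1))d$. The required order thus jumps from zero to the size of entire parent sets.
3. All orders $k=o(d)$ have the same optimal error as $k=0$. Wienöbst and Liśkiewicz asked whether a good approximation can be found with far fewer queries than all statements of order at most $k$. For approximating a random DAG at these orders, $\binom n2$ queries lose nothing in the limit.

**Structure of the paper.** Section 2 fixes notation, and Section 3 states the main theorem. Section 4 presents the algorithm for marginal independencies. Section 5 proves the lower bound and Section 6 the matching upper bound. We conclude in Section 7. The longer probabilistic proofs are in the appendix.

## 2 Preliminaries

For a node $v$ of a DAG $D$, we write $\mathrm{Pa}(v)$, $\mathrm{An}(v)$ and $\mathrm{De}(v)$ for its parents, ancestors and descendants. The last two sets include $v$. For sets of nodes we take unions. A *source* is a node without parents.

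Let $\mathcal I^k(D)$ be the set of d-separations $(u\perp v\mid Z)$ of $D$ with $|Z|\le k$. Two nodes are *$k$-separable* if they occur as $u,v$ in such a statement. Two DAGs are *$k$-equivalent* if they have the same set $\mathcal I^k$.

We use three known results.

- **(F1)** Let $\mathcal M(Q)$ be the undirected graph on $\mathrm{An}(Q)$ obtained by making every *family* $\{w\}\cup\mathrm{Pa}(w)$ with $w\in\mathrm{An}(Q)$ a clique. Then $Z$ d-separates $u$ and $v$ iff it separates them in $\mathcal M(\{u,v\}\cup Z)$ (Lauritzen et al. 1990).
- **(F2)** A Markov equivalence class is represented by its CPDAG, in which an edge is directed iff all members orient it alike. The *chain components* are the components of its undirected part. All edges within a chain component are undirected, and all its nodes have the same directed parents (Andersson, Madigan, and Perlman 1997).
- **(F3)** From $\mathcal I^k(D)$, LOCI computes a CPDAG $G$ whose class consists of the edge-maximal DAGs $k$-equivalent to $D$. In particular, an edge $a\to b$ of any DAG $k$-equivalent to $D$ appears in $G$ as $a\to b$ or $a-b$ (Wienöbst and Liśkiewicz 2020, Theorem 1 and Corollary 3 of the extended version).

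The *random DAG* $D=(V,E)$ has nodes $1,\dots,n$. Each edge $u\to v$ with $u<v$ is present independently with probability $p=d/n\le1/2$. We put $q=1-p$. Node $v$ lies *after $z$* if $v>zn$. A node depending on $n$ *sits at $x$* if $v/n\to x$, and likewise for pairs. An event holds *w.h.p.* if its probability is $1-o(1)$. It holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-C})$ for every $C$.

Except in Theorem 2 and its proof, we assume

$$d\to\infty,\qquad d=n^{o(1)},\qquad \frac{\ln n}{d}\to r\in[0,\infty],\qquad \frac kd\to\kappa\in[0,\infty].$$

The expected number of directed paths from $u$ to $v>u$ is

$$p(1+p)^{v-u-1}\le p\,e^{p(v-u)}.\tag{1}$$

By the Chernoff bound, the nodes of degree above $2d$ meet $o(nd)$ edges in expectation. Hence, w.h.p.,

$$\text{every set $X$ of nodes meets at most } 2d|X|+o(nd) \text{ edges.}\tag{2}$$

For finite $\kappa$, let $h(z)=0$ if $z\le\kappa$, and $h(z)=z-\kappa-\kappa\ln(z/\kappa)$ if $z>\kappa$. For $\kappa=0$ this means $h(z)=\max\{z,0\}$. The standard estimate for binomial tails gives, for fixed $z>0$,

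$$\Pr[\mathrm{Bin}(\lfloor zn\rfloor,p)\le k]=e^{-(h(z)+o(1))d}.\tag{3}$$

The function $h$ is continuous in $(\kappa,z)$ and nondecreasing in $z$.

## 3 The Optimal Error

**Definition 1.** An *estimator of order $k$* receives $n$, $d$ and $\mathcal I^k(D)$, with the nodes renamed by an unknown uniformly random permutation. It returns a set $\hat E$ of directed edges. The *optimal error* is

$$\mathrm{err}_k(n,d)=\min\ \frac{\mathbb E\,|\hat E\,\triangle\,E|}{\mathbb E\,|E|},$$

where the minimum is over all estimators of order $k$, regardless of running time.

The empty estimate has error 1. For $r,\kappa<1$, define

$$g(y)=y-r+h(y-r)\qquad(y\in\mathbb R).$$

This function is continuous, $g(r)=0$, and $g(y')-g(y)\ge y'-y$ for $y'\ge y$.

**Theorem 1.** *If $r\ge1$ or $\kappa\ge1$, then $\mathrm{err}_k(n,d)\to0$. Otherwise*

$$\mathrm{err}_k(n,d)\ \longrightarrow\ 2\int_{\max\{r,\kappa\}}^1\min\{y,g(y)\}\,dy\ >\ 0.$$

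*The limit is the same if the estimator is told the causal order, or if it only has to find the skeleton.*

Evaluating the integral for $\kappa=0$ gives the first corollary. The second follows by passing to subsequences.

**Corollary 1.** *If $k=o(d)$ and $d/\ln n\to c$, then*

$$\mathrm{err}_k(n,d)\longrightarrow\begin{cases}0,& c\le1,\\ 2(1-1/c)^2,&1\le c\le2,\\ 1-2/c^2,& 2\le c\le\infty.\end{cases}$$

**Corollary 2.** *If $d\le(1+o(1))\ln n$, then $\mathrm{err}_0(n,d)\to0$. If $d\ge(1+\varepsilon)\ln n$ for a fixed $\varepsilon>0$, then $\mathrm{err}_k(n,d)\to0$ iff $k\ge(1-o(1))d$.*

The limit in Theorem 1 is twice the area of the *hidden region*

$$\mathcal H=\{(x,y):\ 0<x<y<1,\ \ y>\kappa,\ \ x<g(y)\}.$$

We will show that almost all edges sitting in $\mathcal H$ leave no trace in $\mathcal I^k(D)$, while almost all others can be found.

Informally, the region arises as follows. If a node has at most $k$ parents, conditioning on them reveals its descendants. An edge $a\to b$ at $(x,y)$ is noticed when it gives $b$ a new ancestor of this kind. The ancestors of $b$ already include nearly every node up to position $z=y-r$. Just after $z$, node $a$ has about $e^{(x-z)d}$ ancestors, and each has at most $k$ parents with probability about $e^{-h(z)d}$. So a new ancestor of the required kind exists when $x>z+h(z)=g(y)$.

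## 4 Recovering the Edges from Marginal Independencies

Let $S(v)$ be the set of sources in $\mathrm{An}(v)$. Let $\mathrm{Bd}(v)$ consist of $v$ and all nodes marginally dependent on it. Two nodes are dependent iff their sets $S$ intersect, and the sources in $\mathrm{Bd}(v)$ are exactly $S(v)$. The preorder

$$a\trianglelefteq b\ :\Longleftrightarrow\ \mathrm{Bd}(a)\subseteq \mathrm{Bd}(b)\ \Longleftrightarrow\ S(a)\subseteq S(b)$$

can therefore be computed from $\mathcal I^0(D)$. It underlies the constructions of Pearl and Wermuth (1994) and Textor et al. (2015). Its minimal nodes are those with $|S(v)|=1$.

The preorder contains the whole transitive closure of $D$, and further pairs besides. To select the edges, we use that $S(b)$ is the union of the sets $S(a)$ over the parents $a$ of a non-source $b$. Algorithm 1 resembles the "definite defectives" rule of group testing (Aldridge, Baldassini, and Johnson 2014).

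> **Algorithm 1.** *Input:* $\mathcal I^0(D)$.
>
> 1. Compute $\trianglelefteq$.
> 2. For every non-minimal $b$ and every minimal $u\trianglelefteq b$, form $I(u,b)=\{w\ne b: u\trianglelefteq w\trianglelefteq b\}$.
> 3. Whenever $I(u,b)$ has exactly one greatest element $a$, output $a\to b$.

**Lemma 1.** *For every DAG and every node $b$, Algorithm 1 outputs at most $|\mathrm{Pa}(b)|$ edges into $b$. Hence it outputs no more false edges than it misses true ones.*

*Proof.* For each output edge $a_i\to b$, fix a minimal node $u_i$ that produces it. Since $b$ is not a source, it has a parent $v_i$ with $u_i\trianglelefteq v_i$. Then $v_i\in I(u_i,b)$, so $v_i\trianglelefteq a_i$.

Suppose $v_i=v_j$. Then $u_j\trianglelefteq a_i$, so $a_i\in I(u_j,b)$ and $a_i\trianglelefteq a_j$. By symmetry $a_j\trianglelefteq a_i$. Thus $a_i$ is a greatest element of $I(u_j,b)$, and $a_i=a_j$. ∎

**Theorem 2.** *For all $1\le d\le n/2$, Algorithm 1 satisfies*

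$$\mathbb E\,|\hat E\,\triangle\,E|\ \le\ O(n)+2n\max\{0,\ d-\ln n+4\ln d\},$$

*with an absolute implied constant.*

The proof is in Appendix B. There are about $nd/2$ edges, so the relative error is $O(1/d)$ whenever $d+4\ln d\le\ln n$. Theorem 2 proves Theorem 1 for $r\ge1$.

## 5 Determining the Invisible Edges

**Definition 2.** A pair $a<b$ is *invisible* if the two DAGs obtained from $D$ by including and by excluding $a\to b$ are $k$-equivalent.

**Lemma 2.** *Every estimator of order $k$ decides the adjacency of $a$ and $b$ wrongly with probability at least $p\Pr[(a,b)\text{ is invisible}]$, even if it knows the causal order.*

*Proof.* Condition on all other edges, on the renaming and on the estimator's random choices. This determines whether the pair is invisible. If it is, the output does not depend on the edge $a\to b$. It is then wrong with probability $p$ or $1-p\ge p$. ∎

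The next criterion reduces invisibility to a question about a small set of nodes. It adapts the edge-addition argument of Wienöbst and Liśkiewicz (2020, Lemmas 4 and 5), from which we take the device of removing $\mathrm{De}(b)$ from the conditioning set.

**Lemma 3.** *Let $a,b$ be nonadjacent in $D$, with $a\notin\mathrm{De}(b)$, and let*

$$T=\{a\}\cup\mathrm{Pa}\big(\mathrm{An}(a)\setminus\mathrm{An}(b)\big).$$

*If no node of $T$ is $k$-separable from $b$, then adding $a\to b$ does not change $\mathcal I^k(D)$.*

*Proof.* Adding an edge creates no d-separation, so we show that none is lost. Fix $v,w$ and $Z$ with $|Z|\le k$, and put $Q=\{v,w\}\cup Z$. Let $\mathcal M$ and $\mathcal M'$ be the graph $\mathcal M(Q)$ before and after the addition. All other notation refers to $D$.

If $b\notin\mathrm{An}(Q)$, then $\mathcal M'=\mathcal M$. Otherwise the new nodes are those of $\mathrm{An}(a)\setminus\mathrm{An}(Q)$. Every new edge lies in the family of a new node or joins $a$ to the family of $b$. So every old node incident to a new edge belongs to $T$ or to the family of $b$. It suffices to show that all such nodes outside $Z$ lie in one component of $\mathcal M-Z$.

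The family of $b$ is a clique. Let $u\in T\cap\mathrm{An}(Q)$ with $u\notin Z$, and put $Z'=Z\setminus\mathrm{De}(b)$. By assumption, there is a path from $u$ to $b$ avoiding $Z'$ in $\mathcal M(\{u,b\}\cup Z')$, which is a subgraph of $\mathcal M$. This subgraph contains no descendant of $b$ other than $b$. Hence the path reaches $b$ from a parent, and up to that parent it avoids all of $Z$. ∎

**Proposition 1.** *Let $r,\kappa<1$. A pair sitting at a point of $\mathcal H$ is invisible w.h.p.*

The proof is in Appendix C. Summing Lemma 2 over all pairs and applying Fatou's lemma gives $\liminf\mathrm{err}_k\ge2\,\mathrm{area}(\mathcal H)$. This is the lower bound of Theorem 1, including its versions for a known order and for the skeleton.

By (F3), Proposition 1 also shows that LOCI returns $\Omega(n^2)$ edges w.h.p. when $r,\kappa<1$.

## 6 Recovering the Visible Edges

We now extract a sparse estimate from the CPDAG $G$ of (F3). Write $a\preceq b$ if $b$ can be reached from $a$ in $G$ along undirected and forward-directed edges. Put ${\uparrow}a=\{w:a\preceq w\}$ and ${\downarrow}b=\{w:w\preceq b\}$.

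### Nodes with Few Parents

Call a node *regular* if it has three parents that are pairwise marginally independent. Let $\mathcal E$ be the event that no two nodes of $D$ have three common parents.

**Lemma 4.** *Assume $\mathcal E$. A regular node $u$ has at most $k$ parents in $D$ iff it has at most $k$ directed parents in $G$. In that case the two parent sets coincide and ${\uparrow}u=\mathrm{De}(u)$. The last equality also holds for every source $u$.*

*Proof.* By (F3), $D$ is a subgraph of a $k$-equivalent DAG $D^+$ in the class of $G$.

First, a node $v$ with at most $k$ parents in $D$ has the same parents and descendants in $D^+$. Indeed, an additional parent would be a non-descendant of $v$ in $D$, and so would be separated from $v$ by $\mathrm{Pa}(v)$. In both DAGs, the proper descendants are the nodes outside $\{v\}\cup\mathrm{Pa}(v)$ that $\mathrm{Pa}(v)$ does not separate from $v$. This proves the "only if" direction.

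Now let $u$ be regular with at most $k$ directed parents in $G$. Its three independent parents form v-structures in $D^+$, so they are directed parents in $G$. Let $u'$ be the first node of the chain component of $u$ in a topological order of $D^+$. By (F2), the parents of $u'$ in $D^+$ are the directed parents of $u$. By the previous paragraph, they are also the parents of $u'$ in $D$. Thus $\mathcal E$ forces $u'=u$, which proves the claims about parents.

Finally, let $u$ be such a node or a source. Clearly $\mathrm{De}(u)\subseteq{\uparrow}u$, and no directed edge of $G$ leaves $\mathrm{De}(u)$. Suppose $v-w$ is an edge of $G$ with $v\in\mathrm{De}(u)$ and $w\notin\mathrm{De}(u)$, and choose $v$ earliest in the order of $D^+$. Then $w\to v$ in $D^+$. All edges into $u$ in $D^+$ are directed in $G$, so $v\ne u$. Hence $v$ has a parent $v'\in\mathrm{De}(u)$.

If $v'\to v$ is directed in $G$, then (F2) gives $v'\to w$, which is impossible. So $v'$ lies in the chain component of $v$ and $w$. As $v'\to v\leftarrow w$ is not a v-structure of $D^+$, the graph $G$ contains $v'-w$. This contradicts the choice of $v$. ∎

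**Lemma 5.** *W.h.p. $\mathcal E$ holds and all but $o(n)$ nodes are regular.*

The proof is in Appendix A. From now on we assume $k\le d$, since reducing $k$ to $\lfloor d\rfloor$ does not change the claimed limit. If $\kappa=0$, we use $k=0$.

Let $E_1$ be the set of directed edges of $G$ whose head has at most $k$ directed parents. All but $o(n)$ of the first $\kappa n$ nodes have at most $k$ parents. So Lemmas 4 and 5 and (2) show that, w.h.p.,

$$E_1\text{ has }o(nd)\text{ false edges and misses }o(nd)\text{ edges into the first }\kappa n\text{ nodes.}\tag{4}$$

The estimators of this section always output $O(nd)$ edges, and $|E|$ is binomial. Hence error bounds that hold w.h.p. carry over to expectations. Thus (4) proves Theorem 1 for $\kappa\ge1$. It also proves it for $r=0$, where the limit is $1-\kappa^2$.

### The Remaining Edges

It remains to treat $0<r<1$ and $\kappa<1$. Let $\sigma$ be the unique solution of $h(\sigma-r)=r$. Then $g(\sigma)=\sigma$, and $g(y)<y$ iff $y<\sigma$. Put

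$$\mathcal V=\{(x,y)\in(0,1]\times[0,1]:\ y<\sigma,\ x>g(y)\}.$$

If $\kappa=0$, an *anchor* is a source. If $\kappa>0$, it is a node with at most $k$ parents, at least three of which are sources. Write $a\sqsubseteq b$ if every anchor in $\mathrm{An}(a)$ lies in $\mathrm{An}(b)$. On $\mathcal E$, Lemma 4 gives

$$a\in\mathrm{An}(b)\ \Longrightarrow\ a\preceq b\ \Longrightarrow\ a\sqsubseteq b.\tag{5}$$

Let $\lambda=(\ln d)^{-1/2}$. A node is *typical* if it has at least $\lambda d/2$ parents among the $\lceil\lambda n\rceil$ nodes just before it. For fixed $x>0$, a node after $x$ is atypical with probability at most $e^{-\lambda d/8}=o(1/d)$.

**Proposition 2.** *Let $(a,b)$ sit at $(x,y)\in\mathcal V$.*

*(a) W.o.p., if $a$ is typical and $a\sqsubseteq b$, then $a\in\mathrm{An}(b)$.*

*(b) If $x<y$, then, conditionally on the edge $a\to b$, w.h.p. no third node $w$ satisfies $a\sqsubseteq w\sqsubseteq b$.*

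The proof is in Appendix D. By compactness and a union bound, (a) holds simultaneously for all pairs with positions in a fixed compact subset of $\mathcal V$.

The algorithm takes the pairs $a\preceq b$ with no node in between. It keeps those that appear to sit in $\mathcal V$, and then discards a few nodes to bound the degrees.

> **Algorithm 2.** *Input:* $\mathcal I^k(D)$, the parameters $d,r,\kappa$, and $\eta>0$.
>
> 1. Compute $G$, $\preceq$ and $E_1$.
> 2. Let $C$ be the set of pairs $(a,b)$ of distinct nodes such that $a\preceq b$, no third node $w$ satisfies $a\preceq w\preceq b$, and
> $$|{\downarrow}b|/n\ \le\ g\big(\min\{1-|{\uparrow}a|/n,\ \sigma\}-\eta\big).\tag{6}$$
> 3. Minimize $\sum_v\xi_v$ over nonnegative $\xi_v$ and $\zeta_e$, subject to $\xi_a+\xi_b+\zeta_e\ge1$ for all $e=(a,b)\in C$ and $\sum_{e\ni v}\zeta_e\le2d$ for all $v$.
> 4. Let $E_2=\{(a,b)\in C:\xi_a,\xi_b<1/3\}$. Return $E_1\cup E_2$.

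The running time is $n^{k+O(1)}$. For $\kappa=0$ it is polynomial, and only marginal independencies are used.

*Proof of Theorem 1, remaining case.*

**Positions.** For almost every $(x,y)$ with $x<\min\{y,g(y)\}$, a pair sitting there satisfies $a\preceq b$ w.h.p. For $y>\kappa$ this follows from Proposition 1 and (F3). For $y\le\kappa$ we have $x<y-r$. Then $b$ has $\Omega(n)$ ancestors later than $a$ by Lemma 7(a) in the appendix, and w.h.p. one of them is a child of $a$.

A pair of distinct nodes sitting in $\mathcal V$ satisfies $a\not\preceq b$ w.h.p. Indeed, $y-x<r$, so $a\notin\mathrm{An}(b)$ w.h.p. by (1), and Proposition 2(a) and (5) apply.

By dominated convergence, the expected number of exceptions to these two rules is $o(n^2)$. So w.h.p. all but $o(n)$ nodes $v$, at position $t=v/n$, satisfy

$$
\begin{aligned}
|{\downarrow}v|/n&=\max\{0,g(t)\}+o(1)&&\text{if }t<\sigma,\\
1-|{\uparrow}v|/n&=\min\{1,g^{-1}(t)\}+o(1)&&\text{if }t<\sigma,\\
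|{\downarrow}v|/n&\ge t-o(1)&&\text{if }t\ge\sigma.
\end{aligned}\tag{7}
$$

Call a node *good* if it satisfies (7), is typical, lies after $\eta$, and has degree at most $2d$. W.h.p. at most $2\eta n$ nodes are not good.

**False edges.** Let $(a,b)\in C$ join good nodes at positions $x$ and $y$. The right side of (6) is at most $g(\sigma-\eta)\le\sigma-\eta$. So (7) gives $y\le\sigma-\eta+o(1)$.

We also have $g(y)\le x-\eta+o(1)$. For $x\ge\sigma$ this follows from the same bound, and for $x<\sigma$ it follows from the second line of (7). Hence $(x,y)$ lies in a fixed compact subset of $\mathcal V$. By (5) and Proposition 2(a), $a$ is an ancestor of $b$. Since no node lies between them, $a\to b$ is an edge of $D$.

Thus the linear program is satisfied by setting $\xi=1$ on the nodes that are not good, $\zeta=1$ on the pairs of good nodes in $C$, and all other variables to zero. Its optimum is at most $2\eta n$. Every pair in $E_2$ has $\zeta_e>1/3$, so each node lies in at most $6d$ such pairs. Every false pair contains a node that is not good, so $E_2$ has at most $12\eta nd$ false edges.

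**Missed edges.** Almost every point with $0<x<y<1$ outside $\mathcal H$ has $y<\kappa$ or $g(y)<x<y$. The first case is covered by (4).

Points of the second kind lie in $\mathcal V$. By Proposition 2(b) and (5), all but $o(nd)$ of the edges there have no third node between their ends. By (7), such an edge between good nodes passes (6) if

$$\max\{y,r\}<\min\{1,g^{-1}(x)\}-2\eta.$$

Every point of the second kind satisfies this inequality once $\eta$ is small enough. So the area lost tends to zero with $\eta$. Finally, at most $6\eta n$ nodes have $\xi_v\ge1/3$. By (2), these nodes and the nodes that are not good meet $O(\eta nd)$ edges.

Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup\mathrm{err}_k\le2\,\mathrm{area}(\mathcal H)$. ∎

## 7 Discussion

We have determined how well a random causal structure can be approximated from CI statements of bounded order. Below degree $\ln n$, marginal independencies identify almost all edges, although they logically imply almost none. Above that degree, a constant fraction of the edges is invisible until the order reaches $(1-o(1))d$. Both explanations for an inaccurate low-order estimate therefore occur, and $\ln n$ separates them.

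Our results concern an oracle for CI statements. The algorithms rely on dependencies carried by long paths, which may be weak in data, and we make no finite-sample claim. The lower bound covers every method that uses only the truth values of the statements. It does not cover methods that also use the strength of dependencies or assumptions on the mechanisms. Natural next questions are the effect of test errors, the order needed for exact recovery, and the corresponding limits in the presence of latent variables.

# Appendix

## A The Growth of Ancestor Sets

The event $\mathrm{An}(b)=U$ depends only on the edges into $U$. After revealing these, the edges into all other nodes are still independent with probability $p$. The same holds if $U$ is the set of ancestors of $b$ after a given position. We use this throughout.

Let $R$ be a set of nodes that all precede a nonempty set $X$. To *explore $R$ from $X$*, go through $R$ in decreasing order and add a node to $X$ whenever it has a child in the current $X$.

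**Lemma 6.** *Let $N$ be the final size of $X$, let $\tau=p|R|$, and let $\ell\ge1$ be an integer.*

*(a) If initially $|X|=1$, then $\mathbb E N^\ell\le\ell!\,e^{\ell\tau}$.*

*(b) If initially $|X|>\ell$, $0<\gamma<1$ and $M\le\gamma/p$, then $\Pr[N\le M]\le(Me^{-(1-\gamma)\tau})^\ell$.*

*Proof.* When the current size is $i$, the next node is added with probability $1-q^i$.

(a) Let $f(i)=i(i+1)\cdots(i+\ell-1)$. An addition has probability at most $pi$ and multiplies $f$ by $1+\ell/i$. So each step multiplies $\mathbb Ef$ by at most $1+\ell p$.

(b) Let $f(i)=1/((i-1)\cdots(i-\ell))$ for $\ell<i\le M$, and $f(i)=0$ for $i>M$. For $i\le M$, an addition has probability at least $(1-\gamma)pi$ and multiplies $f$ by at most $1-\ell/i$. Hence $\mathbb Ef(N)\le e^{-\ell(1-\gamma)\tau}$. On the event $N\le M$ we have $f(N)\ge M^{-\ell}$. ∎

**Lemma 7.** *Let $r<\infty$, let $b$ sit at $y$, and fix $z>0$.*

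*(a) If $z<y-r$, then w.h.p. $b$ has $\Omega(n)$ ancestors after $z$.*

*(b) If $r>0$ and $z>y-r$, then w.o.p. $b$ has at most $1/(2p)$ ancestors after $z$.*

*Proof.* (a) Put $3\delta=y-r-z$ and choose $\gamma>0$ with $(1-\gamma)(r+\delta)>r$. W.h.p. $b$ has a parent after $y-\delta$. From these two nodes, explore the nodes between positions $z+\delta$ and $y-\delta$. Since $\gamma/p\le n=e^{(r+o(1))d}$, Lemma 6(b) with $\ell=1$ yields more than $\gamma/p$ ancestors w.h.p. Each node between $z$ and $z+\delta$ then has a child among them with probability at least $1-e^{-\gamma}$, independently.

(b) Explore from $b$ all earlier nodes after $z$. Here $2pe^\tau=n^{-\Omega(1)}$. Apply Lemma 6(a) and Markov's inequality with arbitrarily large $\ell$. ∎

*Proof of Lemma 5.* The probability that $\mathcal E$ fails is at most $n^5p^6=d^6/n=o(1)$.

Fix $M$ and let $W$ consist of the first $\lfloor M/p\rfloor=o(n)$ nodes. Apply Lemma 6(a) with $\ell=2$ to descendants within $W$. The expected number of pairs in $W$ with a common ancestor is then at most $2e^{2M}|W|$. So a node outside $W$ has two dependent parents in $W$ with probability $O(p)$. It has at least three parents in $W$ with a limiting probability that tends to 1 as $M\to\infty$. Hence the expected number of nodes that are not regular is $o(n)$. ∎

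## B Proof of Theorem 2

Write $t_v=pv$ and $B(v)=\{w:S(w)\subseteq S(v)\}$. We use $\sum_wpq^{w-1}\le1$ and $q^{-1/p}\le4$.

**A scanning procedure.** Reveal $U=\mathrm{An}(v)$ and the edges into it. A node outside $U$ lies in $B(v)$ iff it has a parent and all its parents lie in $B(v)$.

Start with $B=U$ and with a set $X=X_0\subseteq U$ determined by the revealed edges. Reveal the parents of the other nodes $w$ in increasing order. Add $w$ to $B$ if it lies in $B(v)$. Add it also to $X$ if, moreover, it has a parent in $X$. Stop as soon as $|B|>1/p$.

Before the scan stops, $w$ has no parent outside $B$ with probability at most $4q^{w-1}$. Hence, given the past,

$$
\begin{aligned}
\Pr[w\text{ joins }X]&\le4pq^{w-1}|X|,\\
\Pr[w\text{ joins }X\text{ and has at least two parents}]&\le4pq^{w-1}|X|\cdot p|B|.
\end{aligned}\tag{8}
$$

By the first line, the final size of $X$ has conditional expectation at most $e^4|X_0|$. For $X_0=U$ we have $X=B$, and $\mathbb E|U|\le e^{t_v}$ by Lemma 6(a). Therefore

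$$\Pr[\,|B(v)|>M\,]\le e^4e^{t_v}/M\qquad\text{for }M\le1/p.\tag{9}$$

**A single edge.** Fix $a<b$ with $e^{t_b}\le n/d^4$, so that $pe^{t_b}\le d^{-3}$. Condition on $a\to b$. We show that this edge is missed with probability

$$O\big(1/d+(1+t_a)q^{a-1}\big).\tag{10}$$

Let $v_0=a$, and let $v_{i+1}$ be the earliest parent of $v_i$, until a source $s=v_L$ is reached. A given sequence $v_1>\dots>v_j$ occurs with probability at most $\prod_ipq^{v_i-1}$. Hence $\Pr[L\ge j]\le1/j!$. Put $X_0=\{b,v_0,\dots,v_L\}$. We exclude four events.

1. *The set $\mathrm{De}(s)\cap\mathrm{An}(b)$ is larger than $X_0$.* Then two nodes of $X_0$ are joined by a directed path through nodes outside $X_0$. Finding the $v_i$ revealed only edges within $X_0$ and some non-edges. By (1), the probability is at most $\mathbb E(L+2)^2\,pe^{t_b}=O(1/d)$.

2. *The scan for $b$, started with this $X_0$, is stopped or adds to $X$ a node with at least two parents.* Conditioning on $a\to b$ at most doubles our bound on $\mathbb E|\mathrm{An}(b)|$. So by (9) and Markov's inequality, except with probability $O(1/d)$, we have $|B|\le de^{t_b}\le1/p$ and $|X|\le d$ throughout. While these bounds hold, the second line of (8) sums to at most $4d^2pe^{t_b}\le4/d$.

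3. *Some node other than $b$ has $a$ or $b$ as its only parent.* This has probability at most $2\sum_{w>a}pq^{w-2}\le2q^{a-1}$.

4. *Node $a$ is a source, or $S(v_1)=S(a)$.* The first case has probability $q^{a-1}$. For the second, condition on the graph before $a$. The event that $v_1=v$ and $S(v)=S(a)$ always has probability at most $pq^{v-1}$. It requires that $a$ has no parent outside $B(v)$. So its probability is at most $4pq^{a-1}$ if $B(v)$ has at most $1/p$ nodes before $a$. Summing over $v$ and using (9) gives at most $4t_aq^{a-1}+e^4pe^{t_b}$.

Suppose none of these events occurs. The scan ends with $X=\mathrm{De}(s)\cap B(b)=I(s,b)\cup\{b\}$. Every node added to $X$ descends from some $v_i$ with $i\ge1$ through nodes with a single parent. Hence every $w\in I(s,b)\setminus\{a\}$ satisfies $S(w)\subseteq S(v_1)\subsetneq S(a)$. So $b$ is not minimal and $a$ is the only greatest element of $I(s,b)$. This proves (10).

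**Summation.** We have

$$p\sum_{a<b}\big(1/d+(1+t_a)q^{a-1}\big)\le n+d\cdot\frac2p=3n.$$

The nodes $b$ with $e^{t_b}>n/d^4$ receive at most $n\max\{0,d-\ln n+4\ln d\}+d$ edges in expectation, and we count all of these as missed. By Lemma 1, the total error is at most twice the number of missed edges. ∎

## C Proof of Proposition 1

We first find subgraphs of the skeleton that a small set of nodes cannot break apart. Fix $\varepsilon>0$. The *core* of a set $X$ is its largest subset that induces minimum degree at least $\varepsilon d/4$ in the skeleton. The core is monotone in $X$.

**Lemma 8.** *W.h.p. the following hold for every set $X$ and its core $K$.*

*(a) If $|X|\ge3\varepsilon n$, then $|K|\ge|X|-\varepsilon n$.*

*(b) If $|Z|\le d$, then all but at most $\varepsilon d$ nodes of $K\setminus Z$ lie in one component of the skeleton on $K\setminus Z$.*

*Proof.* We use two standard properties, both valid w.h.p.

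(i) For fixed $\gamma>0$, any two disjoint sets of at least $\gamma n$ nodes are joined by at least $\gamma^2nd/2$ edges. This follows from the Chernoff bound and a union bound over $4^n$ pairs of sets.

(ii) For fixed $\alpha>0$, every set of $s\le\alpha n/e$ nodes spans at most $\alpha ds$ edges. Indeed, the expected number of violating sets of size $s$ is at most

$$\left[\frac{en}{s}\left(\frac{es}{2\alpha n}\right)^{\alpha d}\right]^s\le\left[\frac{e^2}{\alpha}\,2^{-\alpha d}\right]^s,$$

and these terms sum to $o(1)$.

For (a), obtain the core by repeatedly deleting a node of degree below $\varepsilon d/4$. If $\lceil\varepsilon n\rceil$ nodes are deleted, fewer than $\lceil\varepsilon n\rceil\varepsilon d/4$ edges join them to the rest of $X$. This contradicts (i).

For (b), choose $\alpha$ with $\alpha(1+1/\varepsilon)<\varepsilon/8$, and put $\gamma=\alpha/(3e)$. By (i), at most one component has $\gamma n$ or more nodes. Suppose the smaller components contain more than $\varepsilon d$ nodes in total. Then some union $W$ of them has $\varepsilon d<|W|\le2\gamma n$. All neighbors of $W$ in $K$ lie in $W\cup Z$, so $W\cup Z$ spans at least $\varepsilon d|W|/8$ edges. By (ii) it spans at most $\alpha d|W|(1+1/\varepsilon)$, a contradiction. ∎

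*Proof of Proposition 1.* Let $(a,b)$ sit at $(x,y)\in\mathcal H$. The edge $a\to b$ is absent w.h.p., so it suffices to verify the condition of Lemma 3 w.h.p. We choose a position $z\in(0,y-r)$ as follows.

- *Case 1: $x<y-r$.* Take $z\in(x,y-r)$.
- *Case 2: $x\ge y-r$.* Since $x<g(y)$ and $x<y$, we can take $z$ so close to $y-r$ that $x-z<\min\{h(z),r\}$.

Call the nodes after $z$ *late* and the other $m=\lfloor zn\rfloor$ nodes *early*. Choose $\varepsilon>0$ with $5\varepsilon<\min\{z,y-\kappa\}$. In Case 2, use (3) to take it so small that also $x-z+\varepsilon<r$ and, for large $n$,

$$\Pr[\mathrm{Bin}(\lceil(z-2\varepsilon)n\rceil,p)\le k+\varepsilon d]\le\pi:=e^{-(x-z+\varepsilon)d}.\tag{11}$$

**First round.** Reveal the edges between late nodes and, in Case 1, the edges from $a$ to late nodes. W.h.p. $b$ has between $(y-z-\varepsilon)d$ and $2d$ late parents. By Lemma 7(a), it has $\Omega(n)$ late ancestors.

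In Case 1, w.h.p. $a$ has at least $J=\lceil1/(z-3\varepsilon)\rceil$ children among these ancestors. Let $A$ consist of $J$ such children. In Case 2, let $A$ be the set of late ancestors of $a$. By Lemma 6(a), w.h.p. $|A|\le e^{(x-z+\varepsilon/2)d}=o(n)$.

Let $Y$ consist of $A$, $b$ and the late parents of $b$.

**Second round.** Reveal the edges from early nodes to the $\Omega(n)$ late ancestors of $b$ outside $Y$. Let $X$ be the set of early nodes other than $a$ that have such an edge. Then $X\subseteq\mathrm{An}(b)$. An early node has no such edge with probability $e^{-\Omega(d)}$. So w.h.p. at most $1/p$ early nodes lie outside $X$.

The edges between early nodes, and those from early nodes other than $a$ to $Y$, are still unrevealed.

Let $K$ be the core of $X$, and let $K_u\subseteq K$ be the core of $X\setminus\{u\}$. By Lemma 8(a), w.h.p. all these sets have at least $(z-2\varepsilon)n$ nodes.

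Call $u$ *attached* if $\mathcal M(\{u,b\})$ contains more than $k+\varepsilon d$ paths from $u$ to $K\setminus\{u\}$ that are disjoint apart from $u$. Suppose $u$ and $b$ are attached, and let $Z$ be a set of at most $k$ other nodes. From each of $u$ and $b$, some path avoids $Z$ and ends in the component given by Lemma 8(b). By (F1), $Z$ does not separate them. It remains to show that $b$ and all nodes of $T$ are attached.

**The node $b$.** The edges from $K$ to $Y$ are independent of $K$. W.h.p., $b$ and each of its late parents have at least $(z-3\varepsilon)d$ parents in $K$. These parent sets are disjoint except with probability $O(nd^2p^2)=o(1)$. So there are at least $(y-4\varepsilon)d>k+\varepsilon d$ disjoint paths of length one or two from $b$ to $K$.

**The set $T$ in Case 1.** Here $a\in\mathrm{An}(b)$, so $T=\{a\}$. As above, w.h.p. the nodes of $A$ have together at least $J(z-3\varepsilon)d\ge d$ distinct parents in $K$. Each of them shares with $a$ a child in $\mathrm{An}(b)$, so it is adjacent to $a$ in $\mathcal M(\{a,b\})$. Hence $a$ is attached.

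**The set $T$ in Case 2.** The late nodes of $T$ lie in $A$. By (11), the probability that one of them has at most $k+\varepsilon d$ parents in $K$ is at most $|A|\pi+o(1)=o(1)$.

For every early $u\in T$, there is a path

$$u\to v_1\to\dots\to v_j\to w\qquad(j\ge0,\ w\in A)$$

whose nodes $v_i$ are early and not ancestors of $b$. In particular, each $v_i$ lies outside $X$ and has no child in $X$.

Condition on the first two rounds only, and fix such a sequence of nodes with all $v_i\notin X$. The probability that its edges are present and that no $v_i$ has a child in $X$ is at most

$$p\prod_{i=1}^j4pq^{m-v_i}.$$

Neither this event nor $K_u$ depends on the edges between $u$ and $X\setminus\{u\}$. Require in addition that $|K_u|\ge(z-2\varepsilon)n$ and that $u$ has at most $k+\varepsilon d$ neighbors in $K_u$. By (11), this multiplies the bound by $\pi$. Summing over $u$, $w$ and the sets $\{v_1,\dots,v_j\}$ gives at most

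$$np\,|A|\,\pi\prod_{v\le m}(1+4pq^{m-v})\le e^4d\,|A|\,\pi=o(1).$$

So w.h.p. every early node of $T$ has more than $k+\varepsilon d$ neighbors in $K$, and is attached. ∎

## D Proof of Proposition 2

Here $0<r<1$, so $d=\Theta(\ln n)$. Call a node *$z$-thin* if it has at most $1/p$ ancestors after $z$.

**Lemma 9.** *Fix $0<z<z'<1$ and $\beta$ with $h(z')<\beta<r$. W.o.p. the following holds for all $v$ and all $z$-thin $b$. If $\mathrm{An}(v)\setminus\mathrm{An}(b)$ has at least $e^{\beta d}$ nodes after $z'$, then $v\not\sqsubseteq b$.*

*Proof.* Fix $v$ and $b$. Reveal the graph on the first $\lfloor1/p\rfloor$ nodes. W.o.p. at least a quarter of them are sources. Reveal the set $U$ of ancestors of $b$ after $z$, together with the edges into $U$. Reveal also all edges between nodes after $z'$. This determines the set $X$ of nodes of $\mathrm{An}(v)\setminus\mathrm{An}(b)$ after $z'$. Suppose $|U|\le1/p$ and $|X|\ge e^{\beta d}$.

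There are $\Omega(n)$ nodes $w\notin U$ between positions $z$ and $z'$. The edges into $w$ and those from $w$ to $X$ are unrevealed. Such a node has a child in $X$ with probability at least $pe^{\beta d}/2$.

It is an anchor with probability at least $e^{-(h(z')+o(1))d}$. For $\kappa=0$ this follows directly from (3). For $\kappa>0$, require exactly three parents among the first $\lfloor1/p\rfloor$ nodes, all of them sources, which has probability $\Omega(1)$. Then apply (3) to the event that there are at most $k-3$ other parents.

All these events are independent. The expected number of nodes $w$ with both properties is at least $e^{(\beta-h(z')-o(1))d}=n^{\Omega(1)}$. So w.o.p. one exists, and it is an anchor in $\mathrm{An}(v)\setminus\mathrm{An}(b)$. A union bound over $v$ and $b$ completes the proof. ∎

**Lemma 10.** *Fix $0<z<x<1$ with $h(z)<\min\{x-z,r\}$. W.o.p., for all typical $a$ after $x$ and all $z$-thin $b$, the relation $a\sqsubseteq b$ implies $a\in\mathrm{An}(b)$.*

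*Proof.* Choose $z<z'<x'<x$ and $\beta$ with $h(z')<\beta<\min\{x'-z',r\}$. Fix $a$ and $b$, and reveal $U$ and the edges into it as above. Suppose $|U|\le1/p$ and $a\notin U$.

Reveal the parents of $a$. The probability that at least $j=\lceil\lambda d/4\rceil$ of them lie in $U$ is at most $1/j!=n^{-\omega(1)}$. So w.o.p., if $a$ is typical, it has at least $\lambda d/4-1$ parents after $x'$ and outside $U$.

From these parents, explore the nodes outside $U$ between positions $z'$ and $x'$. This uses only unrevealed edges, and $\tau\ge(x'-z')d-2$. Apply Lemma 6(b) with $M=e^{\beta d}$, a small fixed $\gamma$ and an arbitrarily large fixed $\ell$. W.o.p. the exploration finds at least $e^{\beta d}$ nodes of $\mathrm{An}(a)\setminus\mathrm{An}(b)$ after $z'$. Lemma 9 then gives $a\not\sqsubseteq b$. Take a union bound over $a$ and $b$. ∎

*Proof of Proposition 2.* Since $(x,y)\in\mathcal V$, we can choose

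$$\max\{0,y-r\}<z<z'<x_0<x\qquad\text{with}\qquad h(z')<\min\{x_0-z',r\}.$$

By Lemma 7(b), w.o.p. $b$ has at most $1/(2p)$ ancestors after $z$. In particular, it is $z$-thin and $z'$-thin. We use Lemma 10 with $z'$ and $x_0$, which gives (a) at once.

For (b), conditioning on $a\to b$ increases probabilities by a factor of at most $1/p\le n$. So all w.o.p. statements remain valid. W.h.p., $a$ and all children of $a$ and of $b$ are typical, because the expected number of exceptions is $O(de^{-\lambda d/8})$. Since $y-x<r$, (1) shows that w.h.p. the edge is the only directed path from $a$ to $b$.

Suppose that a third node $w$ satisfies $a\sqsubseteq w\sqsubseteq b$. If $w$ is not $z'$-thin, then at least $1/(2p)$ of its ancestors after $z'$ are not ancestors of $b$. This contradicts Lemma 9, applied with any $\beta$ between $h(z')$ and $r$. So $w$ is $z'$-thin, and Lemma 10 gives a directed path from $a$ to $w$.

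Let $v$ be the first node on this path outside $\{a,b\}$. It is a child of $a$ or of $b$, so it is typical and lies after $x_0$. Moreover, $v\sqsubseteq w\sqsubseteq b$. By Lemma 10, $v$ is an ancestor of $b$. This yields a second directed path from $a$ to $b$, a contradiction. ∎
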